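# How Many P-matrices Can a Multistage Ranking Generator Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu's multistage ranking generator has $(n-1)^2$ parameters, as many as the doubly stochastic matrix of item–position probabilities (the P-matrix) that it is meant to reproduce. We ask what fraction of all $n\times n$ doubly stochastic matrices, by volume, it reproduces exactly.

We prove that, as $n\to\infty$, this fraction is $(\kappa+o(1))/\sqrt n$. The constant is given by an infinite product and satisfies $2.22<\kappa<2.41$. The loss comes from the last selection: for a uniformly random target, the first $n-2$ columns can be reproduced exactly with probability tending to one. We also prove that any generator which fills each position without looking at later columns of the target is exact on a fraction at most $(e\sqrt\pi/2+o(1))/\sqrt n$. For large $n$, Xu's generator attains more than 92% of this bound.

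# Chapter 1. Introduction

A table showing how often each candidate finishes first, second, and so on is the most familiar summary of a set of rankings. Anyone who simulates rankings would like the simulation to reproduce this table.

For a random ranking of $n$ items, let $p_{ij}$ be the probability that item $i$ takes position $j$. The *P-matrix* $\mathbf P=(p_{ij})$ is doubly stochastic. Xu [18] proposed filling the positions in order: at stage $j$, item $i$ is selected from the remaining set $B$ with probability $c_{ij}/\sum_{l\in B}c_{lj}$. The *C-matrix* $(c_{ij})$ is said to *produce* the resulting P-matrix. Xu conjectured that every positive doubly stochastic matrix is produced in this way. A zero weight forces a zero entry, so we consider only positive weights.

An example shows what can go wrong. Take

$$\mathbf P=\begin{bmatrix}.25&.25&.05&.45\\ .25&.25&.05&.45\\ .25&.25&.45&.05\\ .25&.25&.45&.05\end{bmatrix}.$$

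The first two columns force equal weights at the first two stages. Items 1 and 2 are then the last two with probability $1/6$, so $p_{13}+p_{23}\ge 1/6$ is necessary. This target cannot be produced.

The example does not tell us whether failure is rare or usual. We therefore ask: *what is the probability that a uniformly random doubly stochastic matrix can be produced?*

Each stage imposes exponentially many inequalities like the one above, and they depend on the weights at all earlier stages. Nevertheless the probability decays only like $\kappa/\sqrt n$. The reason is that a random target leaves room to spare at every selection among three or more items, while the selection between the last two is exactly critical.

Chapter 2 reviews earlier work. Chapter 3 shows that the first $n-2$ columns can be fitted with probability tending to one (Theorem 1). Chapter 4 treats the last selection, proving the bound for all generators without look-ahead (Theorem 2) and the asymptotic formula (Theorem 3). Chapter 5 has concluding remarks. The Appendix proves the facts we need about random doubly stochastic matrices.

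# Chapter 2. Review of Earlier Work

## 2.1 Multistage models

Luce's model [14] uses the same weights at every stage. For the general model, Xu [18, proof of Theorem 2] showed that, once the earlier weights are fixed, column $j$ of $\mathbf P$ determines the weights of stage $j$ up to scale. Indeed, if $c$ and $c'$ are not proportional, an item maximising $c_i'/c_i$ is strictly more likely to be selected under $c'$. The fit can therefore be made one column at a time. Fitting a single Luce choice is closely related to matrix scaling [15].

## 2.2 Online generators

Call a generator *online* if its selection probabilities at stage $j$ are measurable functions of its earlier selections and of the first $j$ columns of the target. Xu's generator, fitted column by column, is online. (Use equal weights once a fit has failed.)

Exact online generation is known in computer science as lossless online rounding of a fractional matching. Devanur, Jain and Kleinberg [6] observed that it is impossible in general, and our example is an obstruction of the same kind. Buchbinder, Naor and Wajc [3] gave sufficient conditions when each column has at most two nonzero entries. We know of no earlier estimate of the volume on which exact generation is possible.

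## 2.3 Paired comparisons

Suppose that the pair $\{i,j\}$ is offered with probability $\mu(ij)$ and one of its members is selected. The possible vectors of selection probabilities form the zonotope

$$Z(\mu)=\sum_{i<j}\mu(ij)\,[e_i,e_j].$$

Its connection with tournaments and with Luce weights is developed in [19], [1] and [12]. By the volume formula for zonotopes [16], [17], its volume in the first $n-1$ coordinates is

$$\operatorname{vol}Z(\mu)=\sum_{\text{spanning trees }T}\ \prod_{ij\in T}\mu(ij).\tag{2.1}$$

In these works the pair weights are given. Here they result from $n-2$ implicitly defined fits, and most of our work lies in determining them.

## 2.4 Random doubly stochastic matrices

Canfield and McKay [4] proved that the volume of the doubly stochastic matrices, measured in the upper left $(n-1)^2$ entries, is

$$(2\pi)^{-n+1/2}\,n^{-n(n-1)}\exp\left(n^2+\tfrac13+o(1)\right).\tag{2.2}$$

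Chatterjee, Diaconis and Sly [5] used such estimates to compare a few rows of a uniform matrix with independent rows. Lemma 1(b) below is an analogue of their comparison.

We also use three standard facts.

* **Harris's inequality** [10]. Increasing events in independent trials are nonnegatively correlated.
* **Finner's inequality** [7]. Let $g_I\ge0$ depend only on the coordinates in $I$ of a vector with independent coordinates. If $\lambda_I\ge0$ and $\sum_{I\ni l}\lambda_I\le1$ for every $l$, then $E\prod g_I^{\lambda_I}\le\prod(Eg_I)^{\lambda_I}$. The tail bound we derive from it is a weighted form of the one in [8].
* **Log-concave densities.** Such a density with variance $V$ is at least $1/(8\sqrt V)$ at its mean [13]. A nonnegative variable with such a density satisfies $EX^2\le2(EX)^2$ [11].

# Chapter 3. Fitting a Random P-matrix

Put $L=\log n$ and $K=\lceil L^{10}\rceil$. The notation $\tilde O$ hides a fixed power of $L$, and implied constants are uniform over items and stages. A probability is *negligible* if it is $O(n^{-a})$ for every $a$. We write $c(B)=\sum_{i\in B}c_i$.

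## 3.1 The description of a random target

We call stage $n-k+1$ *level $k$*, because $k$ items remain there. Define

$$x_{ik}=\sum_{j\ge n-k+1}p_{ij},\qquad h_{ik}=\frac{p_{i,n-k+1}}{x_{ik}},\qquad v_{ik}=1-h_{ik},\qquad y_{ik}=\frac nk\,x_{ik}.$$

The target asks that item $i$ survive to level $k$ with probability $x_{ik}$, and then be selected with conditional probability $h_{ik}$, its *hazard*. We have

$$x_{in}=1,\qquad x_{i,k-1}=x_{ik}v_{ik},\qquad \sum_ix_{ik}=k,\qquad\sum_ix_{ik}h_{ik}=1.$$

We drop the subscript $k$ when the level is clear.

Let $\beta_k$ be the law on $(0,1)$ with density $(k-1)(1-h)^{k-2}$. Its mean is $1/k$. If the rows of $\mathbf P$ were independent and uniform on the simplex, the hazards would be independent with $h_{ik}\sim\beta_k$. We call this the *product law*. Under it, for $k<n$, $x_{ik}$ is distributed as the $k$th smallest of $n-1$ uniform variables.

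Let $\mathbb U$ be the uniform law on doubly stochastic matrices. Define a second law $\mathbb S$ on these matrices sequentially: for $k=n,\dots,2$, draw $(h_{ik})_i$ from $\beta_k^{\otimes n}$ conditioned on $\sum_ix_{ik}h_{ik}=1$. The *past* at level $k$ means the hazards at levels above $k$. Given the past, let $f_k$ be the density at 1 of $\sum_ix_{ik}H_i$, where the $H_i\sim\beta_k$ are independent.

Let $\mathcal R_k$ be the event, determined by the past, that $|y_{il}-1|\le L^2/\sqrt l$ for all $i$ and all $l\ge k$. Put $\mathcal R=\mathcal R_2$ and $\omega_i=(h_{ik})_{3\le k\le K}$.

**Lemma 1.** *The following hold as $n\to\infty$, with $r$ fixed.*

*(a) $\mathbb S(\mathcal R^c)$ is negligible, and the total variation distance between $\mathbb S$ and $\mathbb U$ tends to zero.*

*(b) Under $\mathbb S$, the joint law of all hazards of any $r$ items, restricted to $\mathcal R$, is at most a constant times the product law.*

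*(c) Given a past in $\mathcal R_k$, there are at least three indices $d$ for which the conditional $\mathbb S$-law of $(h_{ik})_{i\ne d}$ is at most $n$ times the product law.*

*(d) Suppose that under the product law $\Phi_n(\omega_1,\dots,\omega_r)$ has bounded second moment and mean tending to $t$. Then the average of $\Phi_n$ over all $r$-tuples of distinct items tends to $t$ in $\mathbb S$-probability.*

*(e) $\sqrt n/f_2\to\sqrt\pi$ in $\mathbb S$-probability.*

The proof is in the Appendix. By (a), convergence in probability means the same thing under both laws. We use $\mathbb S$ for the rest of this chapter. The symbols $\Pr$ and $E$ refer to the generator for a fixed target, or to auxiliary variables.

## 3.2 Adjusting the weights

We first show how to turn an approximate fit into an exact one. For a random nonempty set $B$ and positive weights $c$, put

$$F_i(c)=E\,\frac{c_i\mathbf 1\{i\in B\}}{c(B)},\qquad w_{ij}(c)=E\,\frac{c_ic_j\mathbf 1\{i,j\in B\}}{c(B)^2}.$$

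**Lemma 2.** *Let $p$ be a probability vector, $m_i>0$, $M=\sum m_i$ and $\eta<1/16$. Suppose that $|F_i(c)-p_i|\le\eta m_i$ for all $i$, and that $w_{ij}(c)\ge m_im_j/M$ for all $i\ne j$. Then there are weights $c'$ with $F(c')=p$ and $|\log(c_i'/c_i)|\le2\eta$ for all $i$.*

**Proof.** Use the weights $c_ie^{\theta_i}$. The derivative of $F_i$ in direction $u$ is $\sum_{j\ne i}w_{ij}(u_i-u_j)$. While $\|\theta\|_\infty\le1/8$, we have $w_{ij}\ge m_im_j/(2M)$. The system

$$\sum_{j\ne i}w_{ij}(u_i-u_j)=p_i-F_i(c),\qquad\sum_im_iu_i=0$$

then has a unique solution $u(\theta)$, smooth in $\theta$. At an index where $u_i$ is largest, the left side of the first equation is at least $m_iu_i/2$. So $u_i\le2\eta$, and likewise the smallest coordinate is at least $-2\eta$.

Hence the solution of $\dot\theta=u(\theta)$, $\theta(0)=0$, exists up to time 1 and satisfies $\|\theta\|_\infty\le2\eta$. Along it, $F$ moves at constant velocity from $F(c)$ to $p$. ∎

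## 3.3 The limiting weights

We next solve an idealised problem in which the $k$ remaining items have independent hazards $H_1,\dots,H_k\sim\beta_k$. For a weight function $\phi$, write $S_r=\phi(H_1)+\dots+\phi(H_r)$.

The selected item should have hazard at most $t$ with probability $kE[H;H\le t]$. It certainly does so when all $k$ hazards are at most $t$. Thus we need

$$D(t)=kE[H;H\le t]-\Pr(H\le t)^k\ge0.$$

This is the feasibility condition known from auction theory [2].

Consider $k$ independent trials with success probability $t$, and let $E_i$ be the event that some trial other than the $i$th succeeds. Then $\Pr(E_i)=\Pr(H\le t)$. Integration shows that $kE[H;H\le t]$ is the probability of at least two successes, which is $\Pr(\bigcap_iE_i)$. The covariance of $E_1$ and $E_2$ is $(1-t)^k-(1-t)^{2k-2}$. Harris's inequality therefore gives

$$D>0\ \text{ on }(0,1)\ \text{ if }k\ge3,\qquad D\equiv0\ \text{ if }k=2.\tag{3.1}$$

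This is the sense in which the last selection alone is critical.

**Lemma 3.** *For $k\ge3$ there is a function $\phi_k:(0,1)\to(0,\infty)$, unique up to scale, such that*

$$E\,\frac{\phi_k(h)}{\phi_k(h)+S_{k-1}}=h\qquad(0<h<1).\tag{3.2}$$

*It can be scaled so that, with an absolute constant $C_0\ge1$,*

$$ES_{k-1}\le\frac12,\qquad E\frac1{S_{k-1}}\le C_0k,\qquad\frac h{C_0k}\le\phi_k(h)\le\frac h{2(1-h)}.\tag{3.3}$$

**Proof.** Put $m=k-1\ge2$.

*Existence.* Divide $(0,1]$ into $2^N$ equal cells, closed on the right. For $\theta$ constant on cells, let

$$J(\theta)=E\log\sum_{i\le k}e^{\theta(H_i)}-kE[H\theta(H)].$$

Adding a constant to $\theta$ does not change $J$. Replacing the sum by its largest term gives

$$J(\theta)\ge\int\Big(kE[H;\theta(H)\le s]-\Pr(\theta(H)\le s)^k\Big)\,ds.$$

Among sets of given $\beta_k$-measure, an initial interval minimises the integral of $H$. By (3.1), for $\min\theta<s<\max\theta$ the integrand exceeds a positive constant depending only on $N$ and $k$. So $J$ has a minimiser $\theta_N$. Its stationarity equations say that $\phi^N=e^{\theta_N}$ satisfies (3.2), with the right side replaced by the conditional mean of $H$ in the cell of $h$. In particular, $\phi^N$ is nondecreasing.

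Let $t<t'$ be endpoints of cells. With weights $\phi^N$, the selected hazard is at most $t$ with probability $kE[H;H\le t]$. Splitting according to whether some hazard exceeds $t'$, we get

$$kE[H;H\le t]\le\Pr(H\le t')^k+m\,\phi^N(t)/\phi^N(t').$$

By (3.1), every point of $(0,1)$ thus has a neighbourhood on which the oscillation of $\log\phi^N$ stays bounded as $N\to\infty$. Normalise by $\phi^N(1/2)=1$. Helly's theorem gives a subsequence with a finite, positive pointwise limit $\phi$, and bounded convergence gives (3.2).

*Upper bounds.* For any solution $\phi$, put $c=\phi(H)$ and $u(z)=E[S_m/(z+S_m)]$. The function $u$ decreases continuously from 1 to 0, and $u(\phi(h))=1-h$. Hence

$$\Pr(c>z)=u(z)^m.\tag{3.4}$$

Let $Q(z)=E\min(c,z)$, and choose the scale so that $Q(1)=1/(4m)$. Since $u(z)\le mQ(z)/z$, (3.4) gives $Q'\le(mQ/z)^m$. Integrating over $[1,\infty)$,

$$Q(\infty)^{1-m}\ge(4m)^{m-1}-m^m\ge(2m)^{m-1}.$$

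So $ES_m\le1/2$. Jensen's inequality now gives $u(z)\le1/(1+2z)$, which is the upper bound on $\phi$.

*Lower bounds.* We have $E[mc]\ge1/4$ and $\Pr(mc>z)\le(1+2z/m)^{-m}\le(1+z)^{-2}$. With $\delta=1/100$ it follows that $\Pr(mc>\delta)\ge\delta$, since otherwise $E[mc]\le\delta+2\sqrt\delta<1/4$.

Let $R(z)=E[1/\max(z,c_1,\dots,c_m)]$, where the $c_i$ are independent copies of $c$. Then $1-u(z)\le zR(z)$, so $\Pr(c\le z)\le mzR(z)$ by (3.4). Since $-R'(z)=\Pr(c\le z)^m/z^2$, we obtain $(1/R)'\le m^2\Pr(c\le z)^{m-2}$. Therefore

$$\frac1{R(0+)}\ge\frac1{R(z)}-m^2z\Pr(c\le z)^{m-2}.$$

For each $m$ the right side is positive for small $z$, because $zR(z)\to0$. For all large $m$, taking $z=\delta/m$ and using $1/R(z)\ge z$ makes it at least $\delta/(2m)$. Thus $E[1/S_m]\le R(0+)\le C_0k$. Finally, (3.2) gives $h\le\phi(h)E[1/S_m]$.

*Uniqueness.* Let $\phi,\phi'$ be solutions, with selection probabilities $\pi_i,\pi_i'$ given $H_1,\dots,H_k$. Both $\log\phi(H)$ and $\log\phi'(H)$ are integrable by (3.3). By (3.2),

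$$E\sum_i(\pi_i-\pi_i')\log\frac{\pi_i}{\pi_i'}=E\sum_i(\pi_i-\pi_i')\log\frac{\phi(H_i)}{\phi'(H_i)}=0.$$

So $\pi=\pi'$ almost surely, and the continuous function $\phi/\phi'$ is constant. ∎

We fix this scaling from now on. In the idealised problem, two items with hazards $h,h'$ both survive with probability

$$G_k(h,h')=E\,\frac{S_{k-2}}{\phi_k(h)+\phi_k(h')+S_{k-2}}.$$

With $v=1-h$ and $v'=1-h'$, we have

$$\tfrac14\min(v,v')\le G_k\le\min(v,v'),\qquad G_k\ge\Big(\frac{k-2}{k-1}\Big)^2vv'.\tag{3.5}$$

To see this, write $c=\phi_k(h)$, $c'=\phi_k(h')$ and $S=S_{k-2}$. By (3.2) and symmetry,

$$\frac{k-2}{k-1}\,v=E\frac{S}{c+S_{k-1}}\le E\frac S{c+S}\le v.$$

The ratio $S/(c+c'+S)$ is at most the smaller of $S/(c+S)$ and $S/(c'+S)$, and at least half of it. It is also at least their product. Both factors increase with $S$, so they are nonnegatively correlated. This proves (3.5).

## 3.4 The first $n-2$ columns

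Say that a level is *fitted* if its weights and those of the higher levels reproduce the corresponding columns exactly. When the levels above $k$ are fitted, the law of the remaining set $B_k$ is determined by the past. Put

$$\mu_k(A)=\Pr(A\subseteq B_k),\qquad\rho_k(A)=\mu_k(A)\Big/\prod_{i\in A}x_{ik}.$$

Then $\rho_k=1$ on single items. Define also

$$W_k(h,h')=\frac{k-1}{k-2}\,\frac{G_k(h,h')}{\sqrt{(1-h)(1-h')}}.$$

**Theorem 1.** *For a uniformly random doubly stochastic matrix, with probability tending to one as $n\to\infty$, some C-matrix reproduces the first $n-2$ columns exactly. Moreover, uniformly over $i\ne j$,*

$$\frac{\mu_2(ij)}{\sqrt{x_{i2}x_{j2}}}=\frac{1+O(1/L)}n\prod_{k=3}^KW_k(h_{ik},h_{jk}).\tag{3.6}$$

**Proof.** We fit the levels in decreasing order. At level $k$, write $p_i=x_ih_i$ for the target column.

*Step 1. Typical targets.* Put $s=n^{-1/2}$. With probability $1-o(1)$, the event $\mathcal R$ holds and, for all $i$ and $k\ge2$,

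$$n^{-5}\le h_{ik}\le L^2/k,\qquad x_{i3}\ge n^{-4/3}/L,\qquad x_{i2}\ge n^{-3/2}/L.\tag{3.7}$$

This follows from Lemma 1(a), (b) and a union bound, since under the product law $x_{ik}<t$ has probability at most $(nt)^k$.

With probability $1-o(1)$ we also have, at every level $3\le k\le K$ and with $c_j=\phi_k(h_j)$,

$$\sum_ix_ih_iv_i\ge\frac1{2K},\qquad\sum_{j\ne l}\frac{\mathbf 1\{c_j+c_l<s\}}{c_j+c_l}\le n^{19/12}.\tag{3.8}$$

For the first inequality, it suffices that $\sum_ix_i\mathbf 1\{v_i\le1/K\}\le1/2$. Under the product law this sum has mean $kK^{1-k}\le3K^{-2}$. For the second, (3.3) shows that under the product law $c_j+c_l\le t$ has probability at most $(C_0k^2t)^2$. So each summand has mean $\tilde O(s)$. In both cases, apply Lemma 1(b), Markov's inequality and a union bound over $k$.

The remaining steps discard only polynomially many further events. Each has negligible conditional probability given a past in $\mathcal R_k$ whose levels are fitted.

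*Step 2. Levels $k>K$.* Assume that the levels above $k$ are fitted and that $|\log\rho_k(A)|\le1$ for $|A|\le3$. This holds at $k=n$. Put $\delta=L^2/\sqrt k\le L^{-3}$.

Take $d$ from Lemma 1(c). The variables $kH$ have uniformly exponential tails. By Bernstein's inequality and Lemma 1(c), for each fixed $k$-set $B$ the event $|h(B\setminus\{d\})-1|>\delta/2$ has negligible conditional probability. Average over the law of $B_k$, apply Markov's inequality, and use $h_d\le L^2/k$. Outside a negligible event,

$$\Pr\big(|h(B_k)-1|>\delta\big)\le n^{-20}.$$

We have $\mu_k(A)\ge n^{-3}$ for $|A|\le3$, and $h_i\ge n^{-5}$. So for any weights $c_j=h_je^{O(\delta)}$,

$$E\big[c_i/c(B_k)\mid A\subseteq B_k\big]=h_i(1+O(\delta))\qquad(i\in A,\ |A|\le3).\tag{3.9}$$

In particular, $F_i(h)=p_i(1+O(\delta))$. Also $w_{ij}(h)\ge\mu_k(ij)h_ih_j/2\ge p_ip_j/6$. Lemma 2, with $m_i=p_i/6$, fits level $k$ with weights $h_je^{O(\delta)}$.

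Only one item is removed at each level. Applying (3.9) to the fitted weights gives

$$\mu_{k-1}(A)=\mu_k(A)\Big(1-\sum_{i\in A}h_i(1+O(\delta))\Big).$$

Hence $\log\rho_{k-1}(A)-\log\rho_k(A)=O(L^4k^{-3/2})$. These errors sum to $O(1/L)$ over $k>K$, so the induction continues. It ends with

$$\rho_K(A)=1+O(1/L)\qquad(|A|\le3).\tag{3.10}$$

*Step 3. Averaging at levels $3\le k\le K$.* We now assume that the levels above $k$ are fitted and that, for all $i\ne j$,

$$\rho_k(ij)=\rho_K(ij)\,e^{\zeta}\prod_{l=k+1}^K\frac{G_l(h_{il},h_{jl})}{v_{il}v_{jl}},\qquad|\zeta|\le(K-k)n^{-1/20},\tag{3.11}$$

where $\zeta$ may depend on $i,j,k$. By (3.5), this implies $\rho_k(ij)\ge K^{-2}$.

Let $|A|\in\{1,2\}$, and put $q=\max_{l\notin A}\Pr(l\in B_k\mid A\subseteq B_k)$. Since $B_k\subseteq B_K$, (3.10) gives

$$q\le\max_{l\notin A}\frac{\mu_K(A\cup\{l\})}{\mu_k(A)}=\tilde O\Big(n^{-|A|-1}\Big/\prod_{i\in A}x_i\Big).$$

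We have $x_i\ge x_{i3}$ and $x_iv_i\ge x_{i2}$. So by (3.7),

$$q/v_i=\tilde O(n^{-1/6})\ \text{ for }i\in A,\qquad q=\tilde O(n^{-2/3})\ \text{ if }|A|=1.\tag{3.12}$$

Take the trial weights $c_j=\phi_k(h_j)$, and let $S=c(B_k\setminus A)$. Let $\Psi$ be a function with values in $[0,1]$, which may depend on the hazards in $A$. Put

$$X=E[\Psi(S)\mid A\subseteq B_k],\qquad\bar\Psi=E\Psi(S_{k-|A|}).$$

We claim that, outside a negligible event,

$$|X-\bar\Psi|\le L\sqrt{q\bar\Psi}+2L^2q.\tag{3.13}$$

First suppose that the current hazards are independent, and condition on those in $A$. Apply Finner's inequality with

$$\lambda_I=\Pr(B_k\setminus A=I\mid A\subseteq B_k)/q,\qquad g_I=e^{t(\Psi(c(I))-\bar\Psi)}.$$

For $|t|\le1$, each $g_I$ has mean at most $e^{t^2\bar\Psi}$. Thus $e^{t(X-\bar\Psi)/q}$ has mean at most $e^{t^2\bar\Psi/q}$. It follows that $|X-\bar\Psi|$ exceeds $L\sqrt{q\bar\Psi}+L^2q$ with probability at most $2e^{-L^2/4}$.

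Under $\mathbb S$, choose $d\notin A$ as in Lemma 1(c), and replace $h_d$ by an independent $\beta_k$ variable. This changes $X$ by at most $q$, and the new vector has law at most $n$ times the product law. This proves (3.13).

*Step 4. Fitting these levels.* We apply (3.13) to four functions. Each $\varepsilon$ below denotes a quantity of size $\tilde O(n^{-1/12})$.

(i) Take $A=\{i\}$ and $\Psi(S)=S/(c_i+S)$. Then $\bar\Psi=v_i$ by (3.2). So $|F_i(c)-p_i|\le\varepsilon x_iv_i$.

(ii) Take $A=\{i\}$ and $\Psi(S)=s\mathbf 1\{S\ge s\}/(c_i+S)$. Then $\bar\Psi\le C_0ks$, so $|X-\bar\Psi|/s\le\varepsilon$. Since $k\ge3$, the sum $S$ has at least two terms. By (3.7), (3.8) and (3.10),

$$E\Big[\frac{\mathbf 1\{S<s\}}S\,\Big|\,i\in B_k\Big]\le\sum_{\substack{j\ne l\\ j,l\ne i}}\frac{\mu_K(ijl)}{x_i}\,\frac{\mathbf 1\{c_j+c_l<s\}}{c_j+c_l}=\tilde O(n^{-3+4/3+19/12})=\tilde O(n^{-1/12}).$$

The corresponding expectation for $S_{k-1}$ is $\tilde O(s)$, as in Step 1. Hence $E[1/(c_i+S)\mid i\in B_k]$ is within $\varepsilon$ of $E[1/(c_i+S_{k-1})]=h_i/c_i$. So $|F_i(c)-p_i|\le\varepsilon x_ic_i$.

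By (3.3), $\min(v_i,c_i)\le2h_iv_i$. Writing $b_i=x_ih_iv_i$, we conclude from (i) and (ii) that

$$|F_i(c)-p_i|\le\varepsilon b_i.$$

(iii) Take $A=\{i,j\}$ and $\Psi(S)=\mathbf 1\{S\le1\}$. Then $\bar\Psi\ge1/2$, so $X\ge1/4$. By (3.3), $c_i/(1+c_i)^2\ge h_iv_i/(2C_0k)$. Therefore

$$w_{ij}(c)\ge\frac{\mu_k(ij)}4\,\frac{c_i}{(1+c_i)^2}\,\frac{c_j}{(1+c_j)^2}\ge\gamma\,b_ib_j,\qquad\gamma=\frac1{16C_0^2K^4}.$$

Apply Lemma 2 with $m_i=\gamma b_i\sum_jb_j$. By (3.8), we may take $\eta=\tilde O(n^{-1/12})$. This fits level $k$.

(iv) Take $A=\{i,j\}$ and $\Psi(S)=S/(c_i+c_j+S)$. Then $\bar\Psi=G_k(h_i,h_j)$, and (3.5) and (3.12) give $X=(1+\varepsilon)\bar\Psi$. Passing to the fitted weights changes this survival probability by a factor $e^{O(\eta)}$. Thus

$$\mu_{k-1}(ij)=(1+\varepsilon)\,\mu_k(ij)\,G_k(h_i,h_j),$$

which proves (3.11) at level $k-1$.

The induction ends with (3.11) at $k=2$. Formula (3.6) follows from (3.10) and the relations

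$$x_{i2}=(1+O(L^{-3}))\frac Kn\prod_{k=3}^Kv_{ik},\qquad\prod_{k=3}^K\frac{k-1}{k-2}=K-1.$$

Lemma 1(a) transfers the conclusion from $\mathbb S$ to $\mathbb U$. ∎

# Chapter 4. The Last Selection

## 4.1 A bound for online generators

We return to $\mathbb U$ and condition on the first $n-2$ columns. Write $x_i=x_{i2}$. Column $n-1$ is then uniform on

$$\mathcal Q=\Big\{p:\ 0\le p_i\le x_i,\ \sum_ip_i=1\Big\},\qquad\operatorname{vol}\mathcal Q=f_2\prod_ix_i.$$

Suppose that an online generator reproduces the first $n-2$ columns. The law $\mu$ of its last pair depends only on those columns, and $\sum_{j\ne i}\mu(ij)=x_i$. The generator can be exact only if column $n-1$ lies in $Z(\mu)\subseteq\mathcal Q$.

Let $\mathbf A$ be the matrix with zero diagonal and off-diagonal entries $\mu(ij)/\sqrt{x_ix_j}$. Its eigenvalues are $1=\alpha_1\ge\dots\ge\alpha_n$. Put $\Lambda=\prod_{i\ge2}(1-\alpha_i)$, which is the sum of the principal minors of $\mathbf I-\mathbf A$ of order $n-1$. By (2.1) and the matrix-tree theorem, the minor omitting $i$ equals $x_i\operatorname{vol}Z(\mu)/\prod_jx_j$. Since $\sum x_i=2$,

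$$\frac{\operatorname{vol}Z(\mu)}{\operatorname{vol}\mathcal Q}=\frac\Lambda{2f_2}.\tag{4.1}$$

The $n-1$ factors of $\Lambda$ are nonnegative and sum to $n$. As in Grimmett's bound on spanning trees [9], the inequality of arithmetic and geometric means gives

$$\Lambda\le\Big(\frac n{n-1}\Big)^{n-1}<e.\tag{4.2}$$

**Theorem 2.** *For $n\ge3$, any online generator reproduces exactly at most a fraction $e\sqrt{2/n}$ of the $n\times n$ doubly stochastic matrices, by volume. As $n\to\infty$, the fraction is at most $(e\sqrt\pi/2+o(1))/\sqrt n$, uniformly over online generators.*

**Proof.** By (4.1) and (4.2), the fraction is at most $(e/2)E_{\mathbb U}[1/f_2]$.

The density defining $f_2$ is log-concave and symmetric about 1, so $f_2$ is its maximum. Its variance is $\sum x_i^2/12$, and a density bounded by $f_2$ has variance at least $1/(12f_2^2)$. Hence $f_2^{-2}\le\sum x_i^2$.

Each $x_i$ is a linear function of a uniform point in a convex body. It therefore has a log-concave density, and its mean is $2/n$. Thus

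$$E_{\mathbb U}\big[(\sqrt n/f_2)^2\big]\le8.\tag{4.3}$$

This gives the first bound. It also makes $\sqrt n/f_2$ uniformly integrable, so Lemma 1(e) gives the second. ∎

## 4.2 The constant

To evaluate $\Lambda$ for Xu's generator, we need the spectra of the kernels in (3.6).

**Lemma 4.** *For $k\ge3$, the operator on $L^2(\beta_k)$ with kernel $W_k$ is positive semidefinite. Its eigenvalues $\tau_{k,0}\ge\tau_{k,1}\ge\cdots$ satisfy $\tau_{k,0}=1$ and*

$$\tau_{k,j}\le\frac1{(j+1)((k-1)j+1)}.$$

**Proof.** We use the usual representation of a Luce choice by clocks. In the idealised problem, give item $i$ an exponential clock of rate $\phi_k(H_i)$, and select the first to ring. Applying the unconditional survival function of a clock to each ringing time gives independent uniform variables $U_i$. The largest one wins.

Condition on item $k$ winning, and write $u=U_k$. The pair $(H_1,H_2)$ now has density $kG_k/(k-2)$ with respect to $\beta_k^{\otimes2}$, and each marginal has density $k(1-h)/(k-1)$. So $W_k$ is unitarily equivalent to the operator $Tf=E[f(H_2)\mid H_1]$, which fixes constants.

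Given $u$, the pairs $(H_1,U_1)$ and $(H_2,U_2)$ are independent. Given $U_1$, the variable $H_1$ is independent of $u$. Thus $T=\Gamma^*\Pi^*\Pi\Gamma$, where $\Gamma f=E[f(H_1)\mid U_1]$ is a contraction and $\Pi g=E[g(U_1)\mid u]$.

Put $m=k-1$ and $z=U_1^m$. Given $u$, the variable $U_1$ is uniform on $(0,u)$. Given $U_1$, the variable $u^m$ is uniform on $(z,1)$. Therefore

$$\Pi^*\Pi z^j=\frac{1+z+\dots+z^j}{(j+1)(mj+1)}.$$

This self-adjoint operator is triangular on the polynomials in $z$, which are dense. Its eigenvalues are thus $1/((j+1)(mj+1))$. The min–max principle finishes the proof. ∎

Let $\tau$ range, with multiplicity, over the products $\prod_{k\ge3}\tau_{k,j_k}$ in which finitely many $j_k$, and at least one, are nonzero. Define

$$\kappa=\frac{e\sqrt\pi}2\prod_\tau(1-\tau)e^\tau.\tag{4.4}$$

For $j\ge1$, Lemma 4 gives $\tau_{k,j}\le3/(k(j+1)(2j+1))$. We have

$$\sum_{k\ge3}k^{-2}<0.395,\qquad\sum_{j\ge1}\big((j+1)(2j+1)\big)^{-2}<0.035.$$

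(In the second sum, the first four terms total less than $0.034$, and the rest less than $\frac14\int_5^\infty t^{-4}dt$.) Hence $\sum_{k\ge3,\,j\ge1}\tau_{k,j}^2<1/8$, and $\sum\tau^2\le e^{1/8}-1<2/15$.

Every $\tau$ lies in $[0,1/6]$, where $e^{-0.6\tau^2}\le(1-\tau)e^\tau\le1$. The product in (4.4) therefore converges, and

$$2.22<e^{-0.08}\,\frac{e\sqrt\pi}2\le\kappa\le\frac{e\sqrt\pi}2<2.41.\tag{4.5}$$

## 4.3 The fraction produced

**Theorem 3.** *As $n\to\infty$, the fraction of $n\times n$ doubly stochastic matrices, by volume, that are produced by a C-matrix is*

$$\frac{\kappa+o(1)}{\sqrt n}.$$

**Proof.** Let $\mathcal F$ be the event that the first $n-2$ columns can be fitted. On $\mathcal F$, the law $\mu=\mu_2$ is unique and positive on all pairs. If $p$ lies in the relative interior of $Z(\mu)$, then

$$\sum_{i<j}\mu(ij)\log(e^{\theta_i}+e^{\theta_j})-p\cdot\theta\ \ge\ \max_{z\in Z(\mu)}(z-p)\cdot\theta,$$

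and the right side tends to infinity with $\|\theta\|$ on $\sum\theta_i=0$. At a minimum of the left side, the weights $e^{\theta_i}$ reproduce $p$. This is the classical existence result for paired comparisons [19]. The last column then agrees automatically. By (4.1), the required fraction is exactly

$$E_{\mathbb U}\big[\mathbf 1_{\mathcal F}\,\Lambda/(2f_2)\big].$$

In view of Theorem 1, Lemma 1(e), (4.2) and (4.3), it remains to show that

$$\Lambda\to e\prod_\tau(1-\tau)e^\tau\quad\text{in probability}.\tag{4.6}$$

We first bound the moments of $W=\prod_{k=3}^KW_k$ under the product law. By (3.5),

$$\frac{k-2}{k-1}\sqrt{vv'}\le W_k\le\frac{k-1}{k-2},$$

so $E(W_k-1)^2=O(k^{-2})$. Lemma 4 gives $EW_k^2=1+O(k^{-2})$. Together these give $EW_k=1+O(k^{-2})$. Since $0\le W_k\le2$, Taylor's formula yields $EW_k^r=1+O_r(k^{-2})$ for each positive integer $r$. Thus each moment of $W$ is bounded uniformly in $n$.

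Fix $r\ge2$ and expand $\operatorname{tr}\mathbf A^r$ over closed walks. All terms are nonnegative. By (3.6), up to a factor $1+o(1)$ we may replace each off-diagonal entry by $W(\omega_i,\omega_j)/n$. By Hölder's inequality and Lemma 1(b), walks with fewer than $r$ distinct items then contribute $O(1/n)$ in $\mathbb S$-expectation on $\mathcal R$. Lemma 1(d) applies to the other walks. Hence, in probability,

$$\operatorname{tr}\mathbf A^r\to\prod_{k\ge3}\operatorname{tr}(W_k^r)=1+\sum_\tau\tau^r,\tag{4.7}$$

where $W_k^r$ now denotes the operator power.

Since $\operatorname{tr}\mathbf A=0$,

$$\Delta(z):=\det(\mathbf I-z\mathbf A)=\prod_i(1-z\alpha_i)e^{z\alpha_i},\qquad|\Delta(z)|\le\exp\big(\tfrac12|z|^2\operatorname{tr}\mathbf A^2\big).$$

Each Taylor coefficient of $\Delta$ is a fixed polynomial in the traces. By (4.7) and Cauchy's estimates, $\Delta$ converges in probability, uniformly on compact subsets of $\mathbb C$, to

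$$(1-z)e^z\prod_\tau(1-z\tau)e^{z\tau}.$$

As $\Lambda=-\Delta'(1)$, this proves (4.6). ∎

# Chapter 5. Concluding Remarks

For large $n$, Xu's conjecture fails for all but a vanishing fraction of targets. By Theorem 1, however, a typical target is missed only in its last two columns.

The Luce form of the selections accounts for little of this loss. Since $e^{-0.08}>0.92$, Theorems 2 and 3 show that, for large $n$, Xu's generator is exact on more than 92% as much volume as any online generator. This includes generators with a separate selection rule for every history. To be exact on a fraction of larger order than $n^{-1/2}$, a generator must consult later columns when it fills earlier positions.

We have not determined the best constant for online generators. It lies between $\kappa$ and $e\sqrt\pi/2$. We also have no simpler expression for $\kappa$ than (4.4).

# Appendix. Proof of Lemma 1

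**A local expansion.** Let $H\sim\beta_k$, with variance $\sigma_k^2=(k-1)/(k^2(k+1))$, and put $Y=(H-1/k)/\sigma_k$. Each moment of $Y$ is bounded uniformly in $k\ge2$. Its third and fourth cumulants are $\gamma_3=2+O(1/k)$ and $\gamma_4=6+O(1/k)$.

The density of $Y$ is at most 1 and is monotone on its support, so its characteristic function satisfies $|\psi(t)|\le2/|t|$. These laws, together with their centred exponential limit, form a compact family of absolutely continuous laws. It follows that $|\psi(t)|^2\le(1+bt^2)^{-1}$ for an absolute $b>0$.

Let $g$ be the density of $\sum a_iY_i$, where the $Y_i$ are independent copies of $Y$, $a_i>0$, $\sum a_i^2=1$, and $a=\max a_i$ is small. By concavity of the logarithm,

$$\prod_i|\psi(a_it)|\le(1+ba^2t^2)^{-1/(2a^2)}.$$

So the range $|t|>a^{-1/10}$ contributes $O(a^3)$ to the Fourier integrals for $g$, $g'$ and $g''$. On the remaining range, expand $\log\psi$ to fourth order. This shows that $g,g',g''$ are uniformly within $O(a)$ of the standard normal density and its derivatives, and that

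$$\sqrt{2\pi}\,g(0)=1+\frac{\gamma_4}8\sum a_i^4-\frac{5\gamma_3^2}{24}\Big(\sum a_i^3\Big)^2+O(a^3).\tag{A.1}$$

In particular, $g'(0)=O(a)$ and the maximum of $g$ is attained within $O(a)$ of zero. Hence

$$\sqrt{2\pi}\sup g\le1+O(a^2),\qquad\sqrt{2\pi}\,g(z)=1+O(a^2+z^2).\tag{A.2}$$

**Parts (b) and (c).** Fix a past in $\mathcal R_k$, and put $a_i=y_i/\|y\|_2$. Since $\sum y_i=n$, we have $a\le(1+L^2/\sqrt k)/\sqrt n$. For a proper subset $I$ of the items, the conditional density of $(h_i)_{i\in I}$ relative to the product law is

$$\frac{\tilde g\big(-\sum_{i\in I}a_iY_i/\lambda\big)}{\lambda\,g(0)},\qquad\lambda^2=\sum_{i\notin I}a_i^2.\tag{A.3}$$

Here $\tilde g$ is the density of $\sum_{i\notin I}a_iY_i/\lambda$.

At least three indices $d$ have $y_d\ge1/2$. If $I$ omits only such an index, (A.3) is $O(1/a_d)=\tilde O(\sqrt n)$. This proves (c).

If $|I|=r$ is fixed, (A.2) bounds (A.3) by $1+O_r(a^2)$. Our bounds on $a^2$ sum to $O(1)$ over all levels. Integrating one level at a time, the law of the hazards of $I$ at levels $\ge k$, restricted to $\mathcal R_k$, is at most a constant times the product law. This proves (b).

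Under the product law, binomial tail bounds show that $|y_{ik}-1|>L^2/\sqrt k$ has probability $e^{-\Omega(L^2)}$. The preceding comparison makes $\mathbb S(\mathcal R_{k+1}\setminus\mathcal R_k)$ negligible. So $\mathbb S(\mathcal R^c)$ is negligible.

**Parts (d) and (e).** Over the levels $k\le K$, the bounds on $a^2$ sum to $o(1)$. So the law of any fixed number of the $\omega_i$, restricted to $\mathcal R$, has density at most $1+o(1)$ relative to the product law. Its mass is $1-o(1)$, so this density tends to 1 in mean square.

By the Cauchy–Schwarz inequality, the first and second moments on $\mathcal R$ of the average in (d) tend to $t$ and $t^2$. Overlapping pairs of tuples contribute only $O(1/n)$. This proves (d).

Put $M_k=n^{-1}\sum_iy_{ik}^2$. The variance of $\sum x_{ik}H_i$ is

$$V_k=\frac{k-1}{(k+1)n}\,M_k.$$

On $\mathcal R_k$, both $n\sum a_i^4$ and $n(\sum a_i^3)^2$ are $1+\tilde O(k^{-1/2})$. Thus (A.1) gives

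$$-\log f_k=\tfrac12\log(2\pi V_k)+\frac1{12n}+\tilde O(n^{-1}k^{-1/2}).\tag{A.4}$$

On $\mathcal R$ we have $y_{i2}=(1+o(1))\frac K2\prod_{k=3}^Kv_{ik}$, uniformly in $i$. Under the product law, $\frac K2\prod_{k=3}^Kv_{ik}$ is $K/2$ times a Beta$(2,K-2)$ variable. Its second moment tends to $3/2$ and its fourth moment is bounded. By (d), $M_2\to3/2$ in probability. Then (A.4) gives (e).

**Part (a).** Given the past, the column at level $k$ has density

$$\frac1{f_k}\prod_i\frac{(k-1)\,x_{i,k-1}^{\,k-2}}{x_{ik}^{\,k-1}}$$

in its first $n-1$ entries. The product over $k$ telescopes, so $\mathbb S$ has density $((n-1)!)^n/\prod_{k=2}^nf_k$. If $\mathcal V_n$ denotes the volume (2.2), the relative entropy is

$$\mathrm{KL}(\mathbb S\,\|\,\mathbb U)=\log\mathcal V_n+n\log(n-1)!-\sum_{k=2}^nE_{\mathbb S}\log f_k.\tag{A.5}$$

We bound the means of the $V_k$. With $Y_i=(h_{ik}-1/k)/\sigma_k$, we have $y_{i,k-1}=y_i(1-Y_i/\sqrt{k^2-1})$ and $\sum y_iY_i=0$. Therefore

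$$M_{k-1}=M_k-\frac{2}{n\sqrt{k^2-1}}\sum_iy_i(y_i-1)Y_i+\frac1{n(k^2-1)}\sum_iy_i^2Y_i^2.$$

For $I=\{i\}$, (A.2) shows that (A.3) equals $1+O(a^2(1+Y_i^2))$. So, given a past in $\mathcal R_k$, the variable $Y_i$ has mean $\tilde O(1/n)$ and second moment $1+\tilde O(1/n)$. The conditional mean of $M_{k-1}$ is thus

$$\frac{k^2}{k^2-1}M_k+\tilde O(n^{-1}k^{-3/2}).$$

Start from $M_n=1$, and use $\mathcal R_{k-1}\subseteq\mathcal R_k$ and $\prod_{l=k+1}^n\frac{l^2}{l^2-1}=\frac{n(k+1)}{k(n+1)}$. We obtain

$$E_{\mathbb S}[V_k\mathbf 1_{\mathcal R}]\le\bar V_k\big(1+\tilde O(n^{-1}k^{-1/2})\big),\qquad\bar V_k=\frac{k-1}{k(n+1)}.$$

On $\mathcal R$, use (A.4) and $\log V_k\le\log\bar V_k+V_k/\bar V_k-1$. Off $\mathcal R$, note that $f_k$ is the value of a log-concave density at its mean and that $V_k\le1$, so $-\log f_k\le\log8$. Since $\prod_k\bar V_k=n^{-1}(n+1)^{1-n}$,

$$-\sum_{k=2}^nE_{\mathbb S}\log f_k\le\frac{n-1}2\log(2\pi)-\frac n2\log n-\frac5{12}+o(1).$$

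Stirling's formula gives

$$n\log(n-1)!=\frac n2\log(2\pi)+\Big(n^2-\frac n2\Big)\log n-n^2+\frac1{12}+o(1).$$

Substitute these and (2.2) into (A.5). All the growing terms cancel, and the constant is $\frac13+\frac1{12}-\frac5{12}=0$. So $\mathrm{KL}(\mathbb S\,\|\,\mathbb U)\to0$, and Pinsker's inequality proves (a). ∎
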